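\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}

\title{Short Proofs for the Circular Chatterjee Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majumdar recently introduced a version of Chatterjee's rank correlation for circular variables. His main theorem gives a Fourier formula for the coefficient and shows that, when the marginals have no atoms, the values zero and one characterize independence and functional dependence. We give a simpler proof. The coefficient is the average, over all cuts of the response circle, of the proportion of the variance of the cut rank that the predictor explains. One cut settles the value one. Subtracting two cuts produces an indicator function, and this settles the value zero. We also give short proofs of strong consistency, the exact null moments and the null limit law, under the original hypotheses. Under independence the statistic turns out to be a conditional expectation of an average of $n$ terms, any $n-1$ of which are iid, so the classical central limit theorem replaces the combinatorial one.
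\end{abstract}

\section{Introduction}

A circle has no first point, so a measure of association between two angles should not depend on where the circles are cut open. Chatterjee's rank correlation \cite{chatterjee} does depend on this choice. For real observations without ties it is
\[
  \xi_n=1-\frac{3}{n^2-1}\sum_{k=1}^{n-1}|r_{k+1}-r_k|,
\]
where $r_k$ is the response rank of the observation with the $k$th smallest predictor. It estimates the measure of Dette, Siburg and Stoimenov \cite{dss}, whose extreme values correspond to independence and to functional dependence.

Majumdar \cite{majumdar} removed the choice by averaging over cuts, and obtained a coefficient $\xi^\circ$ with an estimator $\xi_n^\circ$. His main result \cite[Theorem 2.4]{majumdar} is a Fourier formula for $\xi^\circ$ together with the characterization of the values zero and one. The proof identifies conditional laws from their Fourier coefficients, using the Stone--Weierstrass and Riesz theorems, and selects the atom of a degenerate conditional law measurably. He then proves strong consistency through four lemmas, finds the null variance by counting pairs of edges in a random cycle, and deduces asymptotic normality from a combinatorial central limit theorem of Goldstein \cite{goldstein}, which rests on Stein's method.

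Several related theories offer other routes. The zero-one characterization can be deduced from Chatterjee's theorem by averaging over cuts. It also follows from Theorem 2.1 of Deb, Ghosal and Sen \cite{dgs}, once the relevant kernel is known to be characteristic. In both cases the step that yields independence is left to another theorem. Rank estimators of the correlation ratio, or Sobol' index, were studied by Gamboa, Gremaud, Klein and Lagnoux \cite{ggkl}, and Chhaibi, Gamboa and Pellegrini \cite{cgp} simplified their theory by martingale methods. For the null law on the line, Angus \cite{angus} replaced the moment calculations of Chao, Bai and Liang \cite{cbl} by a coupling with independent uniform variables. Cai, Guo and Zhu \cite{cgz} treat linear rank distances on regular graphs with a martingale central limit theorem.

This paper starts from a different average over cuts. We average the classical correlation ratio $\Var\{\E(W\mid X)\}/\Var W$, where $W$ is the response rank measured from the cut, and find that the result is again $\xi^\circ$. The zero-one characterization then involves only conditional means of real random variables. It needs no Fourier analysis, and the Fourier formula follows separately from Parseval's identity.

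Section~2 proves the main theorem. Section~3 recalls the statistic, and Sections~4 and~5 prove the remaining theorems established in \cite{majumdar}, which are numbered 4.5, 5.2 and 5.4 there. No result from any of the papers above is assumed.

\subsection{Notation}

Fix any origin on each circle and identify $\T=\mathbb R/\mathbb Z$ with $[0,1)$. Write $[t]_1$ for the fractional part of $t$, and put
\[
  h(t)=t(1-t),\qquad H(u,v)=h([v-u]_1).
\]
Throughout, $X$ and $Y$ take values in $\T$ and have non-atomic laws. Their distribution functions are continuous, so the ranks $S=F_X(X)$ and $U=F_Y(Y)$ are uniform.

Passing to ranks loses nothing. If $Q(u)=\inf\{y\geq0:F_Y(y)\geq u\}$, then $Q(U)\leq Y$ and the two sides have the same law, so $Y=Q(U)$ a.s. In the same way $X$ is a.s.\ a Borel function of $S$. Hence independence holds for $(X,Y)$ if and only if it holds for $(S,U)$, and the same is true of functional dependence.

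Let $K(s,\cdot)$ be the conditional law of $U$ given $S=s$. Conditional expectations given $S=s$ are integrals against this law. In particular, $g_m(s)=\E(e^{2\pi imU}\mid S=s)$ for $m\in\mathbb Z$.

\section{The population coefficient}

\begin{definition}[Majumdar \cite{majumdar}]
Given $S$, draw $U'$ and $U''$ independently from $K(S,\cdot)$, and set
\[
  \xi^\circ=\xi^\circ(X\to Y)=1-6\,\E H(U',U'').
\]
\end{definition}

Moving the cut from $0$ to $b$ changes the rank $u$ into
\begin{equation}\label{eq:cut}
  [u-b]_1=u-b+\mathbf 1\{u<b\},\qquad u,b\in[0,1).
\end{equation}
We standardize it as $\psi_b(u)=\sqrt{12}\,([u-b]_1-\tfrac12)$. If one of $u,b$ is uniform and the other is fixed, then $\psi_b(u)$ has mean zero and variance one.

\begin{lemma}\label{lem:product}
For all $u,v\in\T$,
\begin{equation}\label{eq:product}
  1-6H(u,v)=\int_0^1\psi_b(u)\psi_b(v)\,db.
\end{equation}
\end{lemma}

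\begin{proof}
Let $q=[v-u]_1$. For uniform $b$, the difference $[v-b]_1-[u-b]_1$ equals $q$ with probability $1-q$ and $q-1$ with probability $q$. Its mean square is $q(1-q)$. Thus $\int_0^1\{\psi_b(v)-\psi_b(u)\}^2db=12H(u,v)$, and expanding the square gives \eqref{eq:product}.
\end{proof}

\begin{theorem}[Zero-one characterization and Fourier formula]\label{thm:main}
We have $0\leq\xi^\circ\leq1$, and
\begin{align*}
  \xi^\circ=0&\quad\Longleftrightarrow\quad X\text{ and }Y\text{ are independent},\\
  \xi^\circ=1&\quad\Longleftrightarrow\quad Y=f(X)\text{ a.s.\ for a measurable }f:\T\to\T.
\end{align*}
Moreover,
\begin{equation}\label{eq:fourier}
  \xi^\circ=\frac6{\pi^2}\sum_{m=1}^\infty\frac{\E|g_m(S)|^2}{m^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $p_b(s)=\E\{\psi_b(U)\mid S=s\}$. The correlation ratio at the cut $b$ is
\[
  \eta(b):=\E\,p_b(S)^2
  =1-\E\{\psi_b(U)-p_b(S)\}^2
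  =\E\,\psi_b(U')\psi_b(U'').
\]
The first two expressions show that $0\leq\eta\leq1$. The third shows that $\eta$ is continuous, by bounded convergence, since $U'$ and $U''$ have no atoms. With \eqref{eq:product} it also gives
\begin{equation}\label{eq:average}
  \xi^\circ=\int_0^1\eta(b)\,db.
\end{equation}
So $\xi^\circ\in[0,1]$, and $\xi^\circ$ is $0$ or $1$ precisely when $\eta$ is identically $0$ or $1$, respectively.

If $\eta\equiv0$, then $\E([U-b]_1\mid S)=\frac12=\E(U\mid S)$ a.s.\ for each $b$. Subtracting and using \eqref{eq:cut} gives $\Prob(U<b\mid S)=b$ a.s.\ for each $b$, which is independence. Conversely, independence gives $p_b(S)=0$ a.s., so $\eta\equiv0$.

If $\eta\equiv1$, then $\psi_0(U)=p_0(S)$ a.s., so $U=\frac12+p_0(S)/\sqrt{12}$ is a measurable function of $S$. Conversely, if $U$ is such a function, then $p_b(S)=\psi_b(U)$ a.s., so $\eta\equiv1$.

Finally, $\int_0^1\psi_b(u)e^{2\pi imb}\,db$ is zero for $m=0$ and equals $\frac{\sqrt3\,i}{\pi m}e^{2\pi imu}$ otherwise. Integrating against $K(s,du)$ and applying Parseval's identity in $b$, we get
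\[
  \int_0^1p_b(s)^2\,db=\sum_{m\neq0}\frac{3|g_m(s)|^2}{\pi^2m^2}.
\]
Since $|g_{-m}|=|g_m|$, integration in $s$ and \eqref{eq:average} give \eqref{eq:fourier}.
\end{proof}

\begin{remark}
Identity \eqref{eq:product} is classical: up to a constant factor, $1-6H$ is the kernel of Watson's statistic for uniformity on the circle \cite{watson}. Writing a dependence measure as an explained variance in a feature space is the approach of \cite{dgs}. The saving here comes from taking the cut ranks as the features. By \eqref{eq:cut}, every indicator $\mathbf 1\{u<b\}$ is an affine combination of just two of them, so nothing has to be approximated.
\end{remark}

\section{The finite sample statistic}

Let $(X_j,Y_j)$, $j\geq1$, be iid copies of $(X,Y)$, with population ranks $(S_j,U_j)$. Almost surely there are no ties, and passing to population ranks preserves both orderings. Sort the first $n$ observations by the predictor. Let $V_1,\ldots,V_n$ be the values $U_j$ in that order, and let $r_k$ be the rank of $V_k$ among them. With indices read modulo $n$, put
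\[
  d_k=(r_{k+1}-r_k)\bmod n,\qquad A_k=[V_{k+1}-V_k]_1.
\]

\begin{definition}[Majumdar \cite{majumdar}]
The cyclic-rank statistic is
\[
  \xi_n^\circ=\frac1n\sum_{k=1}^n z(d_k),\qquad z(d)=1-\frac{6d(n-d)}{n(n+1)}.
\]
For $n\geq4$ its corrected version is $\xi_{n,*}^\circ=\xi_n^\circ/a_n$, where $a_n=(n-2)(n-3)/\{n(n+1)\}$.
\end{definition}

For $n=2,3$ the statistic is identically zero, so we take $n\geq4$. Both limit theorems compare it with
\[
  T_n=\frac1n\sum_{k=1}^n\{1-6h(A_k)\}.
\]

\section{Consistency}

We use the bounded differences inequality \cite{mcdiarmid}: if a function $T$ of $n$ independent variables changes by at most $c$ when any one of them is replaced, then $\Prob(|T-\E T|\geq\varepsilon)\leq2\exp\{-2\varepsilon^2/(nc^2)\}$. Reducing consistency to convergence of a mean in this way is the method of \cite{chatterjee}; see also \cite[Proposition 3.1]{dgs}. On the circle the mean is easy to find, because the gap after a sample point is independent of that point.

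\begin{theorem}[Strong consistency]
Both $\xi_n^\circ$ and $\xi_{n,*}^\circ$ converge to $\xi^\circ$ almost surely.
\end{theorem}

\begin{proof}
By the Glivenko--Cantelli theorem, $\delta_n:=\max_k|r_k/n-V_k|\to0$ a.s. The differences $r_{k+1}-r_k$ and $V_{k+1}-V_k$ have the same sign, so $|d_k/n-A_k|\leq2\delta_n$. Since $|h'|\leq1$ and $0\leq h\leq\frac14$ on $[0,1]$,
\[
  |\xi_n^\circ-T_n|\leq12\delta_n+2/n\longrightarrow0\quad\text{a.s.}
\]

Regard $T_n$ as a function of the pairs $(S_j,U_j)$, breaking any ties by index. Replacing one pair deletes a point from the predictor cycle and inserts another, so it replaces at most three summands. These lie in $[-\frac12,1]$, and we may take $c=9/(2n)$ above. By the Borel--Cantelli lemma, $T_n-\E T_n\to0$ a.s.

It remains to show that $\E T_n\to\xi^\circ$. The cyclic successor of $S_1$ is $S_N=S_1+G_n$ modulo one, where $G_n=\min_{2\leq j\leq n}[S_j-S_1]_1$. The variables in this minimum are iid uniform and independent of $S_1$. Hence $G_n$ is independent of $S_1$ and tends to zero a.s. Given all the predictors, the $U_j$ are independent with laws $K(S_j,\cdot)$, so
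\[
  \E\,\psi_b(U_1)\psi_b(U_N)=\E\,p_b(S_1)p_b(S_1+G_n)=\E\,c_b(G_n),
\]
where, by Parseval's identity on the predictor circle,
\[
  c_b(t):=\int_\T p_b(s)p_b(s+t)\,ds=\sum_{m\in\mathbb Z}|\widehat{p_b}(m)|^2e^{2\pi imt}.
\]
The coefficients sum to $\eta(b)\leq1$, so $c_b$ is continuous and bounded by one. Exchangeability, \eqref{eq:product} and bounded convergence now give
\[
  \E T_n=\E\{1-6H(U_1,U_N)\}=\int_0^1\E\,c_b(G_n)\,db
  \longrightarrow\int_0^1\eta(b)\,db=\xi^\circ.
\]
The claim for $\xi_{n,*}^\circ$ follows from $a_n\to1$.
\end{proof}

\section{The null distribution}

In this section $X$ and $Y$ are independent. The sorting permutation is then independent of the responses, so $V_1,\ldots,V_n$ are iid uniform. In particular, the law of $\xi_n^\circ$ does not depend on the marginals. Let $\mathcal C=\sigma(d_1,\ldots,d_n)$, which records the cyclic order of the $V_k$.

\begin{lemma}[The statistic as a conditional expectation]\label{lem:projection}
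Any $n-1$ of the variables $A_1,\ldots,A_n$ are iid uniform. Moreover,
\[
  \E T_n=0,\qquad \Var T_n=\frac1{5n},\qquad \xi_n^\circ=\E(T_n\mid\mathcal C).
\]
\end{lemma}

\begin{proof}
For $k<n$, the variable $A_k$ is uniform given $V_1,\ldots,V_k$. So $A_1,\ldots,A_{n-1}$ are iid uniform, and cyclic symmetry gives the first claim. The summands of $T_n$ are therefore pairwise independent, with mean $\int_0^1(1-6h)=0$ and variance $\int_0^1(1-6h)^2=\frac15$.

Fix $k$ and cut the circle at $V_k$. The $n-1$ variables $[V_j-V_k]_1$, $j\neq k$, are iid uniform. Their ranks are the numbers $(r_j-r_k)\bmod n$, which generate $\mathcal C$, and $A_k$ is the variable of rank $d_k$. The order statistics of an iid uniform sample are independent of its ranks. Given $\mathcal C$, the variable $A_k$ thus has the $\mathrm{Beta}(d_k,n-d_k)$ law, and
\[
  \E\{A_k(1-A_k)\mid\mathcal C\}=\frac{d_k(n-d_k)}{n(n+1)}.
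\]
Hence $\E\{1-6h(A_k)\mid\mathcal C\}=z(d_k)$. Now average over $k$.
\end{proof}

\subsection{Exact mean and variance}

\begin{theorem}[Null moments]\label{thm:moments}
Under independence both statistics have mean zero, and
\[
  \Var\xi_n^\circ=\frac{a_n}{5n}=\frac{(n-2)(n-3)}{5n^2(n+1)},\qquad
  \Var\xi_{n,*}^\circ=\frac{n+1}{5(n-2)(n-3)}.
\]
\end{theorem}

\begin{proof}
The mean is zero by Lemma~\ref{lem:projection}. Each $d_k$ is uniform on $\{1,\ldots,n-1\}$, so this says that $\sum_{d=1}^{n-1}z(d)=0$. For $j\neq k$ put $z_{jk}=z((r_k-r_j)\bmod n)$. This array is symmetric, its rows sum to zero, and its law is unchanged by permuting the indices. Each edge of the cycle meets two others and is disjoint from the remaining $n-3$. Therefore
\begin{align*}
  n\Var\xi_n^\circ
  &=\E z_{12}^2+2\,\E z_{12}z_{23}+(n-3)\,\E z_{12}z_{34}\\
  &=\E z_{12}^2+\E\Big(z_{12}\sum_{k\neq3}z_{3k}\Big)=\E z_{12}^2.
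\end{align*}
Since $\E z_{12}=0$ and $\sum_{d=1}^{n-1}d^2(n-d)^2=n(n^4-1)/30$,
\[
  \E z_{12}^2=\E(1-z_{12})^2-1=\frac{6(n^2+1)}{5n(n+1)}-1=\frac{a_n}5.
\]
This proves the first variance formula, and the second is the first divided by $a_n^2$.
\end{proof}

\subsection{Central limit theorem}

\begin{theorem}[Null limit law]
Under independence, $\sqrt n\,\xi_n^\circ$ and $\sqrt n\,\xi_{n,*}^\circ$ converge in law to $N(0,1/5)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:projection}, $nT_n$ is a sum of $n-1$ iid terms with mean zero and variance $\frac15$, plus one bounded term. So $\sqrt n\,T_n\Rightarrow N(0,1/5)$. Conditional expectation is an orthogonal projection, and hence
\[
  n\,\E(T_n-\xi_n^\circ)^2=n\Var T_n-n\Var\xi_n^\circ=\frac{1-a_n}5\longrightarrow0.
\]
Both claims follow from Slutsky's lemma.
\end{proof}

\begin{remark}
Conditioning a sum of independent terms on the ranks and comparing variances is H\'ajek's method for linear rank statistics; see \cite[Chapter V]{hs}. For rank increments on the line, the comparison with independent uniforms is due to Angus \cite{angus}. Two things are special to the circle: successive increments are independent, and Majumdar's normalization is exactly the one that conditioning produces. Theorem~\ref{thm:moments} is an instance of the known variance formula for sums along a random cycle; see \cite[Section 3.4]{han}.
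\end{remark}

\section{Discussion}

The proofs rest on two exact descriptions. The coefficient is an average of correlation ratios, and under independence the statistic is the conditional expectation of $T_n$ given the cyclic order. The first reduces the zero-one characterization to the identity \eqref{eq:cut}. The second reduces the null limit law to the central limit theorem for iid variables, with a variance calculation in which the covariances cancel without being evaluated.

The proof of Theorem~\ref{thm:main} uses the predictor only as something to condition on. With $S$ replaced by $X$, it applies to a non-atomic circular response and a predictor in any measurable space. Uniformity of the response rank is used throughout, and we do not address the extension to ties proposed in \cite{majumdar}.

\section*{Statement on AI usage}
This paper, including its proofs, was written by Claude, an AI system.

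\end{document}
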